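# Competitive Event-triggered Online Learning for Networked Control under Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered online learning reduces the computational load of Gaussian process (GP) based control by updating the model only when a tracking guarantee would otherwise be lost. However, existing analyses do not say how many of these updates a better schedule could have avoided. In this paper, triggers are compared with the best schedule in hindsight for the in-network architecture of Dai et al., in which a faster channel permits a larger posterior variance. If the trigger and the benchmark are permitted the same variance, no causal trigger has a bounded competitive ratio. If the trigger is permitted any larger variance, the plain threshold rule has a finite ratio, which we determine exactly. For a single kernel, this ratio depends only on the two normalized tolerances, and it exceeds the best ratio of any randomized causal trigger by at most one. Furthermore, for bounded data sets, a memory overhead logarithmic in the signal-to-noise ratio is necessary and sufficient for a constant ratio. Clearing the data set when it is full achieves this, whereas deleting the oldest sample loses a logarithmic factor however large the memory is.

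## I. Introduction

Online learning improves the control of uncertain systems, but every model update takes time during which the controller must use an old prediction. Dai et al. [1] analyze this effect for a GP running on a remote node. Their tracking guarantee combines the model error, the computational delay and the transmission interval into one budget, so more frequent communication can pay for a less accurate model. They also design a trigger that postpones each update until it is needed.

Postponing has a cost, because a sample can be taken only where the system currently is. A sample that is unnecessary now may make many later updates unnecessary, and a scheduler that knew the future would take it. In this paper, we ask how many updates such foresight saves, and how much faster the channel must be to make up for its absence.

### A. Related Works

Variance-based triggers for GP control are developed in [2] and extended to computational delays in [3], [1]. These works prove tracking bounds and demonstrate the savings in simulations. However, they do not compare the number of updates with the least number possible.

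Threshold rules also have a long history in sparse kernel regression [4]. The number of retained samples has been bounded through eigenvalue decay [5] and through the dimension of the domain [6]. The log-determinant argument of [7], [8] bounds it by the information gain. For linear features, Woodruff and Yasuda [9] use this argument to show that a leverage threshold retains $O(d\log(P\kappa))$ of $P$ vectors in dimension $d$, where $\kappa$ is an online condition number. The corresponding offline objects are volumetric spanners [10]. These bounds measure the richness of the model class or of the data, and do not compare with the optimal schedule for the trajectory at hand.

Such comparisons are the subject of competitive analysis. From this field we borrow potential functions and comparison with a weaker benchmark [11], the idea that speed can replace foresight [12], the flush-when-full paging rule [13], and lower bounds by random inputs [14]. Competitive ratios for the number of transmissions in remote tracking are studied in [15]. To our knowledge, none was known for GP model updates, where each sample gives partial information about many states.

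### B. Contributions

First, we bound the number of updates of any variance trigger by an explicit multiple of the hindsight optimum, on every trajectory (Theorem 1). For the threshold trigger, the factor is independent of the horizon, the dimension and the signal-to-noise ratio.

Second, we show that this factor is exact for the threshold trigger and nearly optimal among all causal triggers. Without extra variance tolerance, no finite factor exists (Theorem 2 and Corollary 2).

Third, we determine up to constants the memory needed for a constant ratio, and we separate two deletion rules that have the same ratio in classical paging (Theorems 3 and 4).

### C. Notation and Structure

Logarithms are natural. A data set $\mathbb D$ is identified with the multiset of its inputs, and $\mathbb D+x$ denotes the addition of one sample at $x$.

Section II states the problems. Section III treats growing data sets and Section IV bounded ones. Section V gives numerical values, and Section VI concludes.

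## II. Problem Setting and Preliminaries

### A. System Description

As in [1], the system $\dot x=h(x,u)+f(x)$ with known $h$, unknown $f$ and $x\in\mathbb X\subset\mathbb R^n$ is to track a reference $x_r$. Each unknown component $f_i$ is modeled by a GP with kernel $\kappa_i$, noise variance $\sigma_{w,i}^2$ and posterior variance $\sigma_i^2(x,\mathbb D)$. For fixed $\bar\beta_i>0$, the prediction error bound $\eta$ and its reference value $\underline\eta$ are given by

$$\eta^2(x,\mathbb D)=\sum_i\bar\beta_i^2\sigma_i^2(x,\mathbb D),\qquad \underline\eta^2=\sum_i\bar\beta_i^2\sigma_{w,i}^2 .$$

We work with the normalized variance

$$v(x,\mathbb D)=\eta^2(x,\mathbb D)/\underline\eta^2=\sum_i w_iv_i(x,\mathbb D). \tag{1}$$

Here $v_i$ is the posterior variance for the kernel $k_i=\kappa_i/\sigma_{w,i}^2$ with unit noise, and the positive weights $w_i$ sum to one. Outputs with the same $k_i$ are merged by adding their weights. We then set

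$$q=1/\min_iw_i,\qquad \Theta=\sup_{x\in\mathbb X}v(x,\emptyset).$$

Thus $q=1$ for a single kernel, and $q$ is the number of kernels if the weights are equal. We call $\Theta$ the signal-to-noise ratio.

More data never increase $v_i$, and a sample at $x$ changes $v_i(x,\mathbb D)$ to $v_i/(1+v_i)$. Hence $v(x,\mathbb D)<1$ whenever $x\in\mathbb D$.

### B. Admissible Schedules under Computational Delay

The learner works in consecutive intervals $[t_p,t_{p+1})$, with $t_0=0$ and $t_p\to\infty$. At $t_p$ it reads $x_p=x(t_p)$ and either adds the sample at $x_p$ (an *update*) or skips it. The resulting prediction is supplied to the controller during $[t_{p+1},t_{p+2})$. An interval lasts at most $\bar\Delta^{\rm p}$ after a skip and at most $\bar\Delta^+>\bar\Delta^{\rm p}$ after an update.

Suppose a prediction has error bound $\eta$ and age at most $\tau$, and the input is transmitted with period $\varepsilon$. Then [1, Lemma 2] bounds the deviation from the ideal input by

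$$\phi(\eta,\tau,\varepsilon)=L_1\eta+L_2\sqrt{\tau+\varepsilon}+L_3\varepsilon,$$

with system constants $L_1,L_2,L_3$, assumed positive here. Fix a nominal period $\varepsilon_0$. The tracking bound $\|x-x_r\|\le\bar e$ of [1, Theorem 1] requires this deviation to be at most $\underline\phi=\phi(\underline\eta,2\bar\Delta^+,\varepsilon_0)$.

For $\varepsilon\le\varepsilon_0$, the condition $\phi\le\underline\phi$ always holds after an update. After a skip, the age bound is $\bar\Delta^{\rm p}+\bar\Delta^+$, and the condition is equivalent to

$$v(x_p,\mathbb D)\le\lambda(\varepsilon):=\Big(1+\frac{\underline\phi-\phi(\underline\eta,\bar\Delta^{\rm p}+\bar\Delta^+,\varepsilon)}{L_1\underline\eta}\Big)^2. \tag{2}$$

On $(0,\varepsilon_0]$ we have $\lambda>1$ and $\lambda'<0$. A faster channel therefore raises the permitted variance.

**Definition 1.** A *schedule* for $x_0,\dots,x_P$ is a set $S$ of update indices. For $b\ge1$, it is *$b$-admissible* if $v(x_p,\mathbb D)\le b$ at every $p\notin S$, where $\mathbb D$ consists of the initial data and the earlier updates. The least size of such a schedule is denoted by $N_b^*$.

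The optimal schedule may depend on the whole sequence, but it cannot use a sample before collecting it.

**Remark 1.** Our proofs concern posterior variances only. The results of [1] serve to interpret admissibility as a tracking guarantee, which requires the constants $\bar\beta_i$ to give valid confidence bounds over the horizon considered.

### C. Problem Formulation

A *causal trigger* knows the kernels and the initial data. It decides at step $p$ from the observations so far and possibly internal randomness, with no preview of future states. Its *competitive ratio* is the infimum of all $r$ such that, for some constant $r_0$,

$$\mathbb E|S|\le rN_b^*+r_0$$

holds for all dimensions, all kernels and weights with the given $q$, all initial data and all state sequences. Let $\mathrm{CR}(a,b)$ be the infimum of this ratio over causal triggers whose schedules are always $a$-admissible.

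**Problem 1.** Determine $\mathrm{CR}(a,b)$ for $a\ge b\ge1$, in particular for $a=\lambda(\varepsilon)$ and $b=\lambda(\varepsilon_0)$.

Bounded computation times require bounded data sets, which leads to a second question.

**Problem 2.** Determine how much memory, and which deletion rule, a trigger needs to compete with a schedule that stores at most $H$ samples.

## III. Competitive Analysis of Event-triggered Online Learning

Section III-A derives an upper bound by a potential argument. Section III-B proves lower bounds and states the resulting trade-off with communication. Both use the function

$$F_c(\rho)=(1+qa)(1+c)^{-\rho}+\frac{\rho c}{1+c}-(1+qb),\qquad c>0. \tag{3}$$

It is convex, with $F_c(0)=q(a-b)$ and $F_c(1)=q\big(\frac a{1+c}-b\big)$. For $b<a<b(1+c)$ it therefore has a unique root $\rho(a,b,c)\in(0,1)$, and we define

$$R(a,b,c)=q/\rho(a,b,c).$$

The tangent of $F_c$ at zero gives the explicit estimate

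$$R(a,b,c)\le\frac{C(a,c)}{a-b},\qquad C(a,c)=(1+qa)\log(1+c)-\frac c{1+c}. \tag{4}$$

### A. Upper Bound on the Number of Updates

For $a\le c$, an *$(a,c)$-trigger* is any rule that updates only when $v\ge a$ and skips only when $v\le c$. This includes time-varying thresholds. The *threshold trigger* updates exactly when $v>a$, and is an $(a,a)$-trigger.

Fix $1\le b<a\le c$, write $\rho=\rho(a,b,c)$, and set

$$y=(1+qa)(1+c)^{-\rho}=1+qb-\frac{\rho c}{1+c}\ \ge\ 1+\frac1{1+c}, \tag{5}$$

$$G(z)=\int_{\min\{z,1\}}^1\Big(\frac yt-1\Big)dt,\qquad g=y\log(1+c)-\frac c{1+c}>0.$$

On the finitely many states involved, factor each kernel as $k_i(x,x')=\varphi_i(x)^T\varphi_i(x')$. The matrix inversion lemma gives

$$v_i(x,\mathbb D)=\varphi_i(x)^TA_i(\mathbb D)^{-1}\varphi_i(x),\qquad A_i(\mathbb D)=I+\sum_{x'\in\mathbb D}\varphi_i(x')\varphi_i(x')^T. \tag{6}$$

Let $\mathbb D$ be the data of the trigger and $\mathbb D'$ those of the benchmark. With $z_{i,j}$ denoting the eigenvalues of $A_i(\mathbb D')^{-1}A_i(\mathbb D)$, define

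$$W(\mathbb D,\mathbb D')=\sum_iw_i\sum_jG(z_{i,j}).$$

This is a one-sided variant of the LogDet divergence [16]. It counts only the directions in which the benchmark knows more than the trigger.

**Lemma 1.** The potential satisfies $W\ge0$, $W(\mathbb D,\mathbb D)=0$, and the following.

1. It does not increase when a sample is added to $\mathbb D$, removed from $\mathbb D'$, or added to both.
2. If $v(x,\mathbb D)\le c$, then $W(\mathbb D,\mathbb D'+x)\le W(\mathbb D,\mathbb D')+g$.
3. If $v(x,\mathbb D)\ge a$ and $v(x,\mathbb D')\le b$, then $W(\mathbb D+x,\mathbb D')\le W(\mathbb D,\mathbb D')-g/R(a,b,c)$.

*Proof:* See Appendix A.

The second statement explains why the signal-to-noise ratio drops out. The benchmark gains an advantage only from samples that the trigger skips, and the trigger already predicts those well.

**Theorem 1.** Let $1\le b<a\le c$. For all kernels, initial data and state sequences, the schedule $S$ of an $(a,c)$-trigger satisfies

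$$|S|\le R(a,b,c)\,N_b^*.$$

*Proof:* See Appendix B.

Theorem 1 holds for every sequence, including the one generated by the closed loop, and has no additive constant.

**Remark 2.** The Lyapunov-based learning trigger of [1] fires when a predicted Lyapunov bound exceeds the desired one. Whenever [1, Property 1] holds, the comparison lemma and (2) show that this requires $v>\lambda(\varepsilon_0)$. If $\Theta\ge\lambda(\varepsilon_0)$, it is thus a $(\lambda(\varepsilon_0),\Theta)$-trigger. Without deletion, it uses at most $R(\lambda(\varepsilon_0),1,\Theta)$ times the fewest updates that keep $\eta\le\underline\eta$ on its trajectory.

A benchmark running its own closed loop visits different states at different times. To cover this case, define

$$d^2(x,x')=\sum_iw_i\big(k_i(x,x)+k_i(x',x')-2k_i(x,x')\big).$$

**Corollary 1.** Let two closed loops $x(\cdot)$ and $x'(\cdot)$ start from the same state and data. The first uses an $(a,c)$-trigger, and the second any schedule that is $b$-admissible on its own states. Suppose that $d(x(t),x'(s))\le\chi<\sqrt a-\sqrt b$ whenever $|t-s|\le\bar\Delta^+$. Then their numbers of updates $N$ and $N'$ up to any time satisfy

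$$N\le R\big(a,(\sqrt b+\chi)^2,(\sqrt c+\chi)^2\big)\,N'.$$

*Proof:* See Appendix B.

For example, consider a squared exponential kernel with length scale $l$. If both loops track within a constant $\bar e$, one can take $\chi=\sqrt\Theta\,(2\bar e+\bar\Delta^+\sup\|\dot x\|)/l$.

### B. Lower Bounds and the Value of Communication

The hard sequences contain a band-limited component. The benchmark learns it in advance with one sample per degree of freedom, while a causal trigger must update at every step.

**Lemma 2.** Let $a\ge b\ge1$, $c>0$ and $\rho,\nu\in(0,1)$ satisfy $F_c(\rho)<0$. For every sufficiently large $L$, put $M=2\lfloor\rho L/2\rfloor+1$ and $T=\lfloor(1-\nu)L\rfloor$. There are an orthogonal projection $\Pi$ of rank $M$ on $\mathbb R^L$ and vectors $\psi_1,\dots,\psi_T$ such that, for all $t\le T$,

$$\psi_t^T\Big(I+\sum_{s<t}\psi_s\psi_s^T\Big)^{-1}\psi_t>qa,\qquad \psi_t^T(I+c\Pi)^{-1}\psi_t<qb. \tag{7}$$

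*Proof:* See Appendix C.

**Theorem 2.** Let $q$ be a positive integer and $b\ge1$.

1. For $a>b$, the competitive ratio of the threshold trigger is exactly $R(a,b,a)$.
2. For $b<a<b(1+b)$, it holds that $\mathrm{CR}(a,b)\ge R(a,b,b)$.
3. It holds that $\mathrm{CR}(b,b)=\infty$.

All lower bounds hold already for squared exponential kernels, each acting on one block of state coordinates.

*Proof:* See Appendix D.

Since $R>q$, the first statement shows that giving $q$ outputs different kernels costs the threshold trigger at least a factor $q$ in the worst case. The first two statements nearly coincide.

**Corollary 2.** For $q=1$ and all $a>b\ge1$,

$$R(a,b,a)-1\le\mathrm{CR}(a,b)\le R(a,b,a). \tag{8}$$

For every positive integer $q$ and $b\ge1$, both $\mathrm{CR}(a,b)$ and $R(a,b,a)$ equal $C(b,b)/(a-b)+O(1)$ as $a\downarrow b$. In particular, for $b=\lambda(\varepsilon_0)$ and $\varepsilon\uparrow\varepsilon_0$,

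$$\mathrm{CR}\big(\lambda(\varepsilon),b\big)=\frac{(1+qb)\log(1+b)-b/(1+b)}{|\lambda'(\varepsilon_0)|\,(\varepsilon_0-\varepsilon)}+O(1). \tag{9}$$

*Proof:* See Appendix E.

Corollary 2 answers the question posed in Section I. With any strictly faster channel, the threshold trigger keeps the same tracking bound and uses at most a constant multiple of the optimal number of updates. For a small speed-up, this constant is inversely proportional to the speed-up. No causal trigger has a better leading coefficient in a guarantee that depends only on $a$, $b$ and $q$.

## IV. Event-triggered Online Learning with Bounded Data Sets

This section addresses Problem 2, with a sufficient capacity in Section IV-A and lower bounds in Section IV-B. Data sets now start empty. A learner with *capacity* $\bar N$ may discard older samples at each update, and must keep at most $\bar N$ samples including the new one. Let $N^*_{b,H}$ be the fewest updates of a $b$-admissible schedule with capacity $H$ and optimal deletions. The tolerances $a$ and $b$ are treated as given.

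### A. Sufficient Capacity

The *restart rule* discards all old samples when an update finds the data set full.

**Theorem 3.** Let $1\le b<a\le c$ and $R=R(a,b,c)$, and suppose that

$$\zeta:=\frac{2RH\log(1+\Theta)}{\bar N\log(1+c)}<1.$$

Then an $(a,c)$-trigger with capacity $\bar N$ and the restart rule satisfies

$$|S|\le\frac R{1-\zeta}\,N^*_{b,H}.$$

If $\Theta\ge a$, the same statement with $c=\Theta$ holds for any trigger that updates only when $v\ge a$ and deletes the oldest sample when full.

*Proof:* See Appendix F.

For fixed $a$, $b$ and $q$, a capacity of order $H\log(1+\Theta)$ thus gives the restarted threshold trigger a constant ratio. As the capacity grows, the bound tends to that of Theorem 1. For deletion of the oldest sample, (4) gives only a ratio of order $\log(1+\Theta)$.

### B. Necessary Capacity and Choice of Deletion Rule

Neither logarithm can be removed, even for a scalar state.

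**Theorem 4.** Let $a\ge b\ge1$ and $\Theta\ge(1+3a)^2$. Consider $k(x,x')=\Theta\,\mathrm e^{-(x-x')^2/2}$ on a sufficiently long interval, and put

$$m=1+\Big\lfloor\frac{\log\Theta}{2\log(1+3a)}\Big\rfloor.$$

1. If $3\le H\le\bar N$, every $a$-admissible causal trigger with capacity $\bar N$ and any causal deletion rule has competitive ratio at least $Hm/(32\bar N)$ against $N^*_{b,H}$.
2. For every $\bar N\ge m$, the threshold trigger that deletes the oldest sample has competitive ratio at least $m/2$ against $N^*_{b,6}$.

*Proof:* See Appendix G.

Deleting the oldest sample is recommended in [3], where deleting all data is given as an example of a poor strategy. Theorems 3 and 4 reverse this ranking in terms of competitive ratio, once $\Theta$ and $\bar N$ are large. This is a worst-case statement and does not predict which rule is better on a given trajectory.

## V. Numerical Illustration

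Table I evaluates the bounds by solving (3) for $q=b=1$. The benchmark then keeps $\eta\le\underline\eta$, while the trigger keeps $\eta\le\sqrt a\,\underline\eta$.

**Table I.** Competitive ratios for $q=b=1$, rounded.

| Error tolerance $\sqrt a$ | 1 | 1.05 | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| Threshold trigger, exact ratio | $\infty$ | 9.55 | 5.12 | 2.48 | 1.63 | 1.23 |
| Any causal trigger, lower bound | $\infty$ | 8.79 | 4.36 | 1.71 | 1 | 1 |

For example, with twice the error tolerance and no deletion, the threshold trigger makes at most 23% more updates than the benchmark, for every kernel and trajectory.

## VI. Conclusions

This paper compares event-triggered GP learning with the best update schedule in hindsight. At equal variance tolerances, foresight can save an unbounded factor. Any extra tolerance, such as that provided by a faster channel, makes the factor finite, and the threshold trigger is then nearly optimal. With bounded data sets, a constant factor requires a logarithmic memory overhead and is attained by restarting.

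The additive gap in (8) remains open. The lower bounds are built from state sequences and do not apply to triggers that use a preview of the reference. Those of Theorem 2 also require large dimension and signal-to-noise ratio. Finally, our benchmark meets the error budget at every step. Schedules that exceed it temporarily by spending Lyapunov margin form a stronger benchmark, which is not treated here.

## Appendix

### A. Proof of Lemma 1

We use rank-one interlacing [17, Sec. 4.3]. If $Z$ is positive definite with eigenvalues $z_1\le z_2\le\cdots$, the eigenvalues of $Z+\psi\psi^T$ satisfy $z_j\le z_j^+\le z_{j+1}$, with no upper constraint on the largest. The intervals $[z_j,z_j^+]$ therefore have disjoint interiors. Taking traces and determinants, their union $E$ satisfies

$$|E|=\|\psi\|^2,\qquad\int_E\frac{dt}t=\log(1+\psi^TZ^{-1}\psi). \tag{10}$$

For a given $i$, write $A=A_i(\mathbb D)$, $B=A_i(\mathbb D')$, $\varphi=\varphi_i(x)$, $v_i=v_i(x,\mathbb D)$ and $v_i'=v_i(x,\mathbb D')$.

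*Statement 1.* Since $y\ge1$, the function $G$ is nonnegative, nonincreasing and zero on $[1,\infty)$. The eigenvalues $z_{i,j}$ are the min-max values of the quotient $\xi^TA\xi/\xi^TB\xi$. Increasing $A$ or decreasing $B$ cannot lower them. Adding $\varphi\varphi^T$ to both replaces a quotient $z$ by a value at least $\min\{z,1\}$, so the same holds for each ordered eigenvalue. In all cases, no term $G(z_{i,j})$ increases.

*Statement 2.* Apply (10) with $Z=A^{-1/2}BA^{-1/2}$ and $\psi=A^{-1/2}\varphi$. The eigenvalues of $Z$ are the numbers $1/z_{i,j}$, and $|E|=v_i$. For $\omega>1$, the derivative of $G(1/\omega)$ is $\gamma(\omega)=y/\omega-1/\omega^2\ge0$. With $\gamma_0=\gamma(1+c)$,

$$\gamma(\omega)-\gamma_0=\Big(\frac1\omega-\frac1{1+c}\Big)\Big(y-\frac1\omega-\frac1{1+c}\Big).$$

By (5), the second factor is nonnegative for $\omega\ge1$. Hence $\gamma\ge\gamma_0$ on $[1,1+c]$, and $\gamma\le\gamma_0$ beyond it. The increase of $\sum_jG(z_{i,j})$ is thus

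$$\int_{E\cap[1,\infty)}\gamma\ \le\ \gamma_0v_i+\int_1^{1+c}(\gamma-\gamma_0)=g+\gamma_0(v_i-c).$$

Averaging with the weights $w_i$ and using $\sum_iw_iv_i\le c$ proves the claim.

*Statement 3.* Apply (10) with $Z=B^{-1/2}AB^{-1/2}$ and $\psi=B^{-1/2}\varphi$. Then $|E|=v_i'$ and $\int_Edt/t=\log(1+v_i)$. Put

$$s_i=|E\cap(0,1)|,\qquad\ell_i=\int_{E\cap(0,1)}\frac{dt}t.$$

The sum $\sum_jG(z_{i,j})$ decreases by exactly $y\ell_i-s_i$. Since $1/t$ is decreasing, its integral over $E\cap[1,\infty)$ is at most $\log(1+v_i'-s_i)$. Therefore

$$v_i\le\mathrm e^{\ell_i}-1+\mathrm e^{\ell_i}(v_i'-s_i). \tag{11}$$

Let $\ell=q\sum_iw_i\ell_i$ and $s=q\sum_iw_is_i$. As $qw_i\ge1$, we have $\ell_i\le\ell$. Because $(\mathrm e^t-1)/t$ is increasing, it follows that $q\sum_iw_i(\mathrm e^{\ell_i}-1)\le\mathrm e^\ell-1$. Multiplying (11) by $qw_i$, summing, and using $v_i'\ge s_i$ gives

$$1+qa\le\mathrm e^\ell(1+qb-s).$$

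Divide by $y$, take logarithms, and use $\log t\le t-1$ together with (5):

$$\rho\log(1+c)\le\ell+\frac1y\Big(\frac{\rho c}{1+c}-s\Big).$$

This says that $y\ell-s\ge\rho g$. The decrease of $W$ is $(y\ell-s)/q\ge g/R(a,b,c)$. ∎

### B. Proofs of Theorem 1 and Corollary 1

Let $S'$ be any $b$-admissible schedule, and write $R=R(a,b,c)$. Initially $W=0$. By Lemma 1, the potential does not increase at indices in $S\cap S'$. It rises by at most $g$ at indices in $S'\setminus S$, and falls by at least $g/R$ at indices in $S\setminus S'$. Since $W\ge0$,

$$|S\setminus S'|\le R\,|S'\setminus S|.$$

Adding $|S\cap S'|$ and using $R\ge1$ proves Theorem 1.

For Corollary 1, put $b'=(\sqrt b+\chi)^2$ and $c'=(\sqrt c+\chi)^2$, and use the potential with parameters $(a,b',c')$. By (6), $\sqrt{v(x,\mathbb D)}$ is a norm of the stacked features. Since $A_i\succeq I$,

$$\big|\sqrt{v(x,\mathbb D)}-\sqrt{v(x',\mathbb D)}\big|\le d(x,x').$$

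Treat the common decision at time zero as above. Process all later decisions chronologically, breaking ties arbitrarily.

When the first loop updates at time $t$, the last processed decision of the second occurred at some $s\ge t-\bar\Delta^+$. It left $v(x'(s),\mathbb D')\le b$, so $v(x(t),\mathbb D')\le b'$ and Statement 3 of Lemma 1 applies. Likewise, when the second loop updates at time $t$, we have $v(x'(t),\mathbb D)\le c'$ and Statement 2 applies. Summing the changes of $W$ gives the claim. ∎

### C. Proof of Lemma 2

Since $F_c(\rho)<0$ and $qb\ge1$, we can choose, for this proof, a number $y>1$ with

$$y(1+c)^\rho>1+qa,\qquad y+\frac{\rho c}{1+c}<1+qb. \tag{12}$$

Let $\Pi$ be the real circulant projection

$$\Pi_{st}=\frac1L\sum_{|j|\le\lfloor\rho L/2\rfloor}\mathrm e^{2\pi\mathrm ij(s-t)/L}.$$

It has rank $M$ and diagonal entries $M/L$. Put $Q=y(I+c\Pi)-I\succ0$, and let $\psi_t$ be column $t$ of $Q^{1/2}$. As $Q$ commutes with $\Pi$,

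$$\psi_t^T(I+c\Pi)^{-1}\psi_t=\big[yI-(I+c\Pi)^{-1}\big]_{tt}=y-1+\frac c{1+c}\frac ML.$$

By (12), this is less than $qb$ for large $L$.

Write the ratio of the leading principal minors of $I+c\Pi$ of orders $t$ and $t-1$ as $(1+c)^{\alpha_t}$. The vectors $\psi_t$ have Gram matrix $Q$, so the determinant lemma gives

$$1+\psi_t^T\Big(I+\sum_{s<t}\psi_s\psi_s^T\Big)^{-1}\psi_t=y(1+c)^{\alpha_t}. \tag{13}$$

The ratio of minors is the variance of entry $t$ of a stationary Gaussian vector with covariance $I+c\Pi$, conditioned on the preceding entries. It is therefore nonincreasing in $t$ and lies in $[1,1+c]$. Since $\det(I+c\Pi)=(1+c)^M$,

$$1\ge\alpha_1\ge\dots\ge\alpha_L\ge0,\qquad\sum_t\alpha_t=M.$$

Szegő's theorem [18] states that, for a measurable symbol on $[-\pi,\pi]$ bounded between positive constants, the ratios of consecutive Toeplitz determinants converge to the geometric mean of the symbol. As $L\to\infty$, each fixed leading block of $I+c\Pi$ converges to the Toeplitz matrix with symbol $1+c\mathbf 1_{[-\rho\pi,\rho\pi]}$, whose geometric mean is $(1+c)^\rho$.

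Thus for every $\delta>0$ there is a fixed $j$ with $\alpha_j\le\rho+\delta$ for all large $L$. Monotonicity gives

$$M\le j+T(\rho+\delta)+(L-T)\alpha_T.$$

Dividing by $L$ yields $\liminf_L\alpha_T\ge\rho-\delta/\nu$. Since $\delta$ is arbitrary, $\liminf_L\alpha_T\ge\rho$. Now (12), (13) and $\alpha_t\ge\alpha_T$ give the first inequality in (7). ∎

### D. Proof of Theorem 2

In all lower bounds we take $f=0$, so the measurements are only a source of randomness.

*Construction with linear kernels.* Take the objects of Lemma 2 and an integer $K\ge M$. A state consists of $q$ blocks $\xi_1,\dots,\xi_q\in\mathbb R^K\oplus\mathbb R^{L-M}$. Use the kernels $k_i(x,x')=\xi_i^T\xi_i'$ with equal weights, and let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$.

For each $M$-element set $J\subset\{1,\dots,K\}$, fix a linear isometry $O_J$ defined on $\mathbb R^L$. It maps the range of $\Pi$ onto $\mathrm{span}\{\mathbf e_j:j\in J\}$, and the null space of $\Pi$ onto $\mathbb R^{L-M}$. The sequence associated with $J$ has two phases.

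- For $j=1,\dots,K$, present the state with all blocks equal to $\sqrt c\,\mathbf e_j$.
- For $i=1,\dots,q$ and $t=1,\dots,T$, present the state with block $i$ equal to $O_J\psi_t$ and all other blocks zero.

The first-phase features are mutually orthogonal, and those with $j\notin J$ are orthogonal to the range of $O_J$. A second-phase state has $v=v_i/q$ and gives no information about the other outputs. Hence (7) implies the following.

- **(P1)** Each first-phase state has $v=c$, whichever earlier states are stored.
- **(P2)** Each second-phase state has $v>a$ if no first-phase state with index in $J$ is stored.
- **(P3)** Each second-phase state has $v<b$ if all first-phase states with index in $J$ are stored.

*Statement 1.* Choose any $\rho\in(\rho(a,b,a),1)$. By continuity, $F_c(\rho)<0$ for some $c<a$. The threshold trigger skips the first phase and updates $qT$ times in the second. With $K=M$, storing the first phase is $b$-admissible, so $N_b^*\le M$.

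As $L\to\infty$, both counts diverge and $qT/M\to q(1-\nu)/\rho$. Letting $\nu\downarrow0$ and $\rho\downarrow\rho(a,b,a)$ gives the lower bound. Theorem 1 gives equality.

*Statements 2 and 3.* Choose any $\rho\in(0,1)$ with $F_b(\rho)<0$, and then $c<b$ with $F_c(\rho)<0$. By (P1) and (P3), storing only the states indexed by $J$ is $b$-admissible. Thus $N_b^*\le M$ for every $K$.

Draw $J$ uniformly. The first phase does not depend on $J$, so the set $S_1$ of first-phase updates of a causal trigger is independent of $J$. Condition on $S_1$. Either $|S_1|\ge qT$, or $S_1$ meets $J$ with probability at most $qTM/K$. If it misses $J$, then (P2) forces $qT$ updates. Hence some fixed $J$ satisfies

$$\mathbb E|S|\ge qT(1-qTM/K).$$

Take $K\ge qTM/\nu$, and let $L\to\infty$ and then $\nu\downarrow0$. This gives $\mathrm{CR}(a,b)\ge q/\rho$. For $b<a<b(1+b)$, let $\rho\downarrow\rho(a,b,b)$. For $a=b$, convexity and $F_b(0)=0>F_b(1)$ allow every $\rho\in(0,1)$, so the ratio is infinite.

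*Transfer to squared exponential kernels.* Fix $L$ and $K$. Use $k_i(x,x')=\Theta\exp(-\|\xi_i-\xi_i'\|^2/(2\Theta))$, and let the initial data consist of $N_0$ samples at the origin. As $N_0\to\infty$, the covariance conditioned on these data tends to

$$\Theta\,\mathrm e^{-(\|\xi_i\|^2+\|\xi_i'\|^2)/(2\Theta)}\big(\mathrm e^{\xi_i^T\xi_i'/\Theta}-1\big),$$

which tends to $\xi_i^T\xi_i'$ as $\Theta\to\infty$. The arguments above use finitely many strict inequalities for posterior variances, and these variances are continuous in the covariance entries. All the inequalities therefore persist for suitable finite $\Theta$ and $N_0$. ∎

### E. Proof of Corollary 2

For $c\in\{a,b\}$, the implicit function theorem applied to (3) at $\rho=0$, $a=b$ gives

$$\rho(a,b,c)=\frac{q(a-b)}{C(b,b)}+O\big((a-b)^2\big).$$

Theorems 1 and 2 now yield the asymptotic statement, and (9) follows because $\lambda$ is smooth.

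It remains to prove the lower bound in (8). Let $q=1$ and first assume $a\le b(1+b)$. Let $r\in(0,1]$ be the root of $F_b$, and put

$$B=1+b,\qquad Y=B-rb/B,\qquad\theta=r/(1+r).$$

Then $1+a=YB^r$, so $(1+a)^{1-\theta}=Y^{1-\theta}B^\theta$. This geometric mean is at least the corresponding harmonic mean, which equals

$$(1-\theta)Y+\theta B-\frac{\theta(1-\theta)(B-Y)^2}{(1-\theta)B+\theta Y}\ \ge\ B-\frac{\theta b}B-\frac{\theta r^2b^2}{B^3}.$$

Consequently,

$$F_a(\theta)\ge\frac\theta B\Big(1-\frac B{1+a}-\frac{r^2b^2}{B^2}\Big).$$

The expression $B/(1+a)=B^{1-r}/(B-rb/B)$ is log-convex, hence convex, in $r\in[0,1]$. It equals $1$ at $r=0$ and $1-b^2/(1+b+b^2)$ at $r=1$. Therefore

$$1-\frac B{1+a}\ge\frac{rb^2}{1+b+b^2}\ge\frac{r^2b^2}{B^2}.$$

Thus $F_a(\theta)\ge0$, and $R(a,b,a)\le1/\theta=1+1/r$. For $a<b(1+b)$, Theorem 2 gives $\mathrm{CR}(a,b)\ge1/r$, as required.

For $a=b(1+b)$ we have $r=1$, so the calculation shows $F_a(1/2)\ge0$. Since $F_a(1/2)=\sqrt{1+a}+\frac a{2(1+a)}-B$ increases with $a$, we obtain $R(a,b,a)\le2$ for all $a\ge b(1+b)$. Finally $\mathrm{CR}(a,b)\ge1$, because uncorrelated states with prior variance above $a$ force every schedule to update. ∎

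### F. Proof of Theorem 3

If $|\mathbb D'|\le H$, then Lemma 1 and the inequalities of Hadamard and Jensen give

$$W(\mathbb D,\mathbb D')\le W(\emptyset,\mathbb D')\le y\sum_iw_i\log\det A_i(\mathbb D')\le yH\log(1+\Theta). \tag{14}$$

Let $S'$ attain $N^*_{b,H}$. At each step, account first for the additions, then for the benchmark's deletions, and last for a restart. The additions are bounded as in Theorem 1, and the benchmark's deletions do not increase $W$. There are at most $|S|/\bar N$ restarts, and each raises $W$ by at most the right side of (14). Hence

$$|S|\le R|S'|+\frac Rg\,\frac{|S|}{\bar N}\,yH\log(1+\Theta).$$

By (5) and $\log(1+c)\ge2c/(2+c)$,

$$g/y\ge\log(1+c)-\frac c{2+c}\ge\frac12\log(1+c).$$

Thus $|S|\le R|S'|+\zeta|S|$, which is the first claim.

For deletion of the oldest sample, feed the same updates to a virtual data set that uses the restart rule. It consists of at most $\bar N$ most recent updates, so it is contained in the actual data set. Relative to the virtual set, every update has $v\ge a$ and every skip has $v\le\Theta$. The first claim applies with $c=\Theta$. ∎

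### G. Proof of Theorem 4

*Ladders.* Put $s_0=0$ and $s_j=\sqrt{(1+3a)^j/\Theta}$ for $1\le j<m$. Then $\Theta s_{m-1}^4\le1$. We call these $m$ points a ladder and claim that, for all $0\le j<m$,

$$v(s_j,\{s_0,\dots,s_{j-1}\})>a,\qquad v(s_j,\{s_0,s_{m-1}\})\le1. \tag{15}$$

The posterior variance is the least mean squared error of a linear estimator, so it is monotone in the kernel. With $\psi(x)=\sqrt\Theta\,x\,\mathrm e^{-x^2/2}$, the power series of $\mathrm e^{xx'}$ shows that $k(x,x')-\psi(x)\psi(x')$ is positive semidefinite. For $j\ge1$, the first variance in (15) is therefore at least

$$\frac{\psi(s_j)^2}{1+\sum_{i<j}\psi(s_i)^2}\ge\frac{\mathrm e^{-1}(1+3a)^j}{\sum_{i=0}^{j-1}(1+3a)^i}>\frac{3a}{\mathrm e}>a.$$

For $j=0$, it equals $\Theta>a$.

For the second variance, write $s_j=\theta s_{m-1}$ and interpolate the two measurements linearly. The noise contributes $1-2\theta(1-\theta)$. The second derivative of the GP has variance $3\Theta$, so the interpolation remainder contributes at most

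$$3\Theta\big(\theta(1-\theta)s_{m-1}^2/2\big)^2\le\tfrac34\theta^2(1-\theta)^2.$$

The sum is at most one, which proves (15).

We use finitely many translates of the ladder. By continuity, they can be placed so far apart that the strict inequality in (15) survives the addition of any $\bar N$ samples from other ladders. To *climb* a ladder is to present its points in increasing order. A learner holding no sample of that ladder must then update $m$ times. A learner holding its two end points need not update at all.

*Statement 1.* Use $2\bar N$ ladders, and let $H'=\lfloor(H-1)/2\rfloor\ge H/4$. An epoch first presents the end points of all ladders, and then climbs a uniformly random set of $H'$ ladders.

The benchmark updates at all $4\bar N$ end points. It keeps those of the chosen ladders and passes the others through one spare slot, so it needs no updates during the climbs.

Before the climbs, a causal trigger holds samples from at most $\bar N$ ladders, independently of the choice. It therefore makes at least $H'm/2$ updates in expectation. Repeating independent epochs gives a ratio of at least $H'm/(8\bar N)\ge Hm/(32\bar N)$.

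*Statement 2.* Put $n_0=\lfloor\bar N/m\rfloor$, and climb $n_0+2$ ladders cyclically in rounds $r=0,1,\dots$. After each round $r\ge n_0-1$, also present the two end points of the ladder from round $r-n_0+1$. That ladder is next climbed in round $r+3$.

By induction, the trigger updates $m$ times in every round and at no other state. Indeed, $n_0m\le\bar N<(n_0+1)m$, so after round $r$ it holds all samples from the last $n_0$ rounds and none from rounds up to $r-n_0-1$. It skips the two extra states because they are stored, and it holds no sample of the next ladder.

The benchmark updates at the two extra states and keeps them through round $r+3$, which needs six slots. During the first $n_0+2$ rounds it holds at most two such pairs, and updates at every ladder point using a spare slot. Afterwards it makes two updates per round. The ratio of the two counts tends to $m/2$. ∎
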